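# A Short Proof of the Matrix-Valued Sum-of-Squares Representation under the Archimedean Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scherer and Hol proved that a symmetric polynomial matrix which is positive definite on $G=\{x\in\mathbb R^n:\ g_1(x)\ge0,\dots,g_m(x)\ge 0\}$ equals $S_0+S_1g_1+\dots+S_mg_m$ with sum-of-squares matrices $S_j$, provided that $r^2-\|x\|^2$ has such a representation for some $r$. We give a self-contained proof of this theorem which rests on two polynomial identities and $n+1$ suprema of real numbers. It needs no Pólya theorem, penalty function, separation theorem or Zorn's lemma. The main tool is a matrix version of the descent step in Marshall's proof of the scalar theorem. We show that this step can also locate a minimizer, one coordinate at a time, which makes the other half of Marshall's argument unnecessary. The proof gives no degree bounds.

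## 1 Introduction

Many questions in robust control ask whether a symmetric polynomial matrix $F(x)$ is positive definite at every point of a set

$$G=\{x\in\mathbb R^n:\ g_1(x)\ge0,\dots,g_m(x)\ge0\}$$

with real polynomials $g_j$. Sum-of-squares (sos) relaxations replace this question by the search for an identity

$$F=S_0+S_1g_1+\dots+S_mg_m \tag{1}$$

with sos matrices $S_j$. For fixed degrees this search is a linear matrix inequality (LMI) problem. A typical application is the computation of

$$t_{\rm opt}=\inf_{y}\ \sup_{x\in G}\ \|L(x,y)\|, \tag{2}$$

where the matrix $L(x,y)$ is polynomial in the uncertainty $x$ and affine in the design variable $y$.

The convergence of these relaxations rests on the main theorem of Scherer and Hol [9, Theorem 2], see also [10]. It states that (1) is solvable whenever $F\succ0$ on $G$, under the following constraint qualification, also called the Archimedean condition: there are $r>0$ and scalar sos polynomials $s_j$ with

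$$r^2-\|x\|^2=s_0+s_1g_1+\dots+s_mg_m. \tag{3}$$

For scalar $F$ this is Putinar's theorem [8].

Let us recall three established approaches.

- The proof in [9] follows Schweighofer [12]. A penalty term makes $F$ positive definite on a simplex, a matrix version of Pólya's theorem is applied, and the resulting products are rewritten by means of (3). Averkov [1] streamlined the scalar argument.
- Klep and Schweighofer [5] use a separation theorem and the Krein–Milman theorem to obtain a pure state. They then identify this state through a Hilbert space representation.
- For scalar $F$ there is Marshall's algebraic proof [7, Chapter 5] of Jacobi's representation theorem [3], which is also presented in [6, Section 3]. Its first half uses Zorn's lemma to obtain a maximal proper quadratic module, shows that it is a semiordering, and reads off a point from it. This yields an sos polynomial $s$ such that $sF-1$ has a representation (1). Its second half is a descent step which removes the multiplier $s$.

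The last of these is the closest to our proof, and identity (6) below is a matrix form of its descent identity. Our observation is that the descent step can also do the work of the first half. It shows that the best certifiable lower bound on a polynomial can be imposed as an *equation* without making the constraints contradictory. We do this first for $F$, where the equation is $\det(F-\lambda I)=0$, and then for $x_1,\dots,x_n$. At that stage all coordinates are fixed, and the theorem follows by evaluation. We are not aware of an earlier proof along these lines.

Thus maximal modules and semiorderings disappear, and the passage from scalars to matrices costs only the adjugate formula. The scalar theorem is not used. Unlike the approach through Pólya's theorem, the argument does not construct the $S_j$. It also says nothing about their degrees, for which sharp bounds in the scalar case have recently been obtained in [13].

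Section 2 recalls why (3) holds with quadratic multipliers for compact polytopes. Section 3, which is independent of Section 2, contains the proof of the main theorem. Section 4 draws the consequence for problem (2).

**Notation.** All polynomials have real coefficients, and we usually suppress the argument $x$. We write $\mathcal S$ for the space of symmetric $k\times k$ polynomial matrices and $I$ for the identity matrix. A polynomial matrix is *sos* if it equals $T^TT$ for a polynomial matrix $T$ with any number of rows. Sums of sos matrices are sos, and so are constant positive semidefinite matrices.

## 2 Quadratic sos certificates for $r^2-\|x\|^2$ on polytopes

The first theorem of [9] is a version with degree bounds of a result of Jacobi and Prestel [4], and it is proved there by semidefinite duality. For completeness we include a short proof. For nonempty $G$ the argument is the one in [1], and we claim no novelty for it.

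**Theorem 1** *If $g_1,\dots,g_m$ are affine and $G$ is compact, then (3) holds for some $r>0$ and sos polynomials $s_0,\dots,s_m$ of degree at most two.*

**Proof.** Let $G\neq\emptyset$ and choose $\rho>0$ with $G\subset[-\rho,\rho]^n$. By the affine Farkas lemma [11, Corollary 7.1h], any affine function that is nonnegative on the nonempty polyhedron $G$ is a nonnegative linear combination of $1,g_1,\dots,g_m$. Substitute such combinations for the unsquared factors in

$$n\rho^2-\|x\|^2=\frac1{2\rho}\sum_{i=1}^n\Big[(\rho+x_i)^2(\rho-x_i)+(\rho-x_i)^2(\rho+x_i)\Big].$$

This gives (3) with $r^2=n\rho^2$.

If $G=\emptyset$, Farkas' lemma gives $-1=\sum_j v_jg_j$ with constants $v_j\ge0$. Then $1-\|x\|^2=1+\sum_j v_j\|x\|^2g_j$. ■

## 3 Sos certificates for polynomial matrices

From now on the polynomials $g_j$ have arbitrary degrees.

**Theorem 2 (Scherer and Hol)** *Suppose that (3) holds for some $r>0$ and sos polynomials $s_j$. If $F\in\mathcal S$ satisfies $F(x)\succ0$ for all $x\in G$, then (1) holds with sos matrices $S_0,\dots,S_m$.*

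Let $\mathcal M\subset\mathcal S$ be the set of all right-hand sides of (1), so that our goal is $F\in\mathcal M$. We call $\mathcal C$ a *module* if $\mathcal M\subset\mathcal C\subset\mathcal S$ and

$$\mathcal C+\mathcal C\subset\mathcal C,\qquad R^T\mathcal C R\subset\mathcal C\quad\text{for all $k\times k$ polynomial matrices }R.$$

In particular, a module is closed under multiplication by squares of scalar polynomials, and hence by nonnegative constants. The set $\mathcal M$ is a module. If $\mathcal C$ is a module and $p$ is a scalar polynomial, then

$$\mathcal C+p\,\mathcal S=\{C+pQ:\ C\in\mathcal C,\ Q\in\mathcal S\}$$

is a module as well. Passing to it amounts to imposing the equation $p=0$. We call $\mathcal C$ *proper* if $-I\notin\mathcal C$. For a proper module and a real number $c$,

$$cI\in\mathcal C\quad\Longrightarrow\quad c\ge0. \tag{4}$$

We assume (3) throughout this section. It enters only through the following standard fact, compare [5, Lemma 8].

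**Lemma 3** *For each $H\in\mathcal S$ we have $cI\pm H\in\mathcal M$ for all sufficiently large $c$.*

**Proof.** The matrices $H$ with this property form a linear space that contains the constant symmetric matrices. It therefore suffices to show that this space is closed under multiplication by each $x_i$. Adding $\sum_{l\ne i}x_l^2$ to (3) shows that $(r^2-x_i^2)I\in\mathcal M$. If $c>0$ and $cI\pm H\in\mathcal M$, then

$$2c(1+r^2)I\pm4x_iH=(1+x_i)^2(cI\pm H)+(1-x_i)^2(cI\mp H)+2c(r^2-x_i^2)I\in\mathcal M. \tag{5}$$

Since $I\in\mathcal M$, the constant on the left may be increased. Hence $x_iH$ has the property as well. ■

The next lemma is the heart of the proof. It parallels the familiar fact that a minimizer of the Rayleigh quotient is an eigenvector, since otherwise a small perturbation would improve the value.

**Lemma 4** *Let $\mathcal C$ be a proper module and $H\in\mathcal S$. Then*

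$$\lambda:=\sup\{t\in\mathbb R:\ H-tI\in\mathcal C\}$$

*is finite. If $p$ is a scalar polynomial with $pI=(H-\lambda I)A$ for some $k\times k$ polynomial matrix $A$, then the module $\mathcal C+p\,\mathcal S$ is proper.*

**Proof.** Choose $b$ with $bI\pm H\in\mathcal C$ by Lemma 3. Then $\lambda\ge -b$. Moreover $H-tI\in\mathcal C$ implies $(b-t)I\in\mathcal C$, so $\lambda\le b$ by (4). Put $P:=H-\lambda I$. Since $I\in\mathcal C$, the definition of $\lambda$ gives $P+\varepsilon I\in\mathcal C$ for every $\varepsilon>0$.

Suppose that $-I\in\mathcal C+p\,\mathcal S$, that is, $pQ-I\in\mathcal C$ for some $Q\in\mathcal S$. The matrix $R:=AQ$ satisfies $PR=pQ$ and, by transposition, $R^TP=pQ$. By Lemma 3 we can choose first $c>1$ and then $\varepsilon>0$ such that

$$cI-R^TPR\in\mathcal C\qquad\text{and}\qquad I-\varepsilon U^TU\in\mathcal C,\quad\text{where } U:=cI-R.$$

From $U^TPU=c^2P-2c\,pQ+R^TPR$ we obtain

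$$c^2P-(c-1)I=U^T(P+\varepsilon I)U+(I-\varepsilon U^TU)+2c\,(pQ-I)+(cI-R^TPR). \tag{6}$$

All four terms on the right belong to $\mathcal C$. Dividing by $c^2$ gives $H-\big(\lambda+\frac{c-1}{c^2}\big)I\in\mathcal C$, which contradicts the definition of $\lambda$. ■

It remains to apply Lemma 4 to $F,\,x_1I,\dots,x_nI$ in turn.

**Proof of Theorem 2.** If $-I\in\mathcal M$, then $F=(F+cI)+c(-I)\in\mathcal M$ for large $c$ by Lemma 3. So let $\mathcal M$ be proper, and put

$$\lambda:=\sup\{t:\ F-tI\in\mathcal M\},\qquad p:=\det(F-\lambda I),\qquad\mathcal C_0:=\mathcal M+p\,\mathcal S.$$

By Lemma 4 with $A=\operatorname{adj}(F-\lambda I)$, the number $\lambda$ is finite and $\mathcal C_0$ is proper. For $i=1,\dots,n$ define successively

$$a_i:=\sup\{t:\ (x_i-t)I\in\mathcal C_{i-1}\},\qquad\mathcal C_i:=\mathcal C_{i-1}+(x_i-a_i)\,\mathcal S.$$

By Lemma 4 with $H=x_iI$ and $A=I$, each $a_i$ is finite and each $\mathcal C_i$ is proper.

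Let $a=(a_1,\dots,a_n)$. For any scalar polynomial $q$ we can write $q(a)-q=\sum_i(x_i-a_i)q_i$ with polynomials $q_i$, so $(q(a)-q)I\in\mathcal C_n$. Together with (4) this shows that

$$qI\in\mathcal C_n\quad\Longrightarrow\quad q(a)I\in\mathcal C_n\quad\Longrightarrow\quad q(a)\ge0. \tag{7}$$

The choices $q=g_j$ give $a\in G$, and the choices $q=\pm p$ give $\det(F(a)-\lambda I)=0$. Hence $\lambda$ is an eigenvalue of the positive definite matrix $F(a)$, and so $\lambda>0$. By the definition of $\lambda$ there is some $t>0$ with $F-tI\in\mathcal M$. Therefore $F\in\mathcal M$. ■

The same proof covers the extension to matrix-valued constraints, which is known from [10] and [5, Theorem 13]. Let $G$ be described by $\Gamma_j(x)\succeq0$ with symmetric polynomial matrices $\Gamma_j$. Let $\mathcal M$ consist of all finite sums of $k\times k$ sos matrices and $k\times k$ matrices $V^T\Gamma_jV$ with polynomial $V$, and assume that $(r^2-\|x\|^2)I\in\mathcal M$. Only the verification of $a\in G$ changes. For any constant vector $v$ and the unit vectors $e_l\in\mathbb R^k$ we have

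$$(v^T\Gamma_jv)I=\sum_{l=1}^k(ve_l^T)^T\,\Gamma_j\,(ve_l^T)\in\mathcal M.$$

Thus (7) yields $\Gamma_j(a)\succeq0$.

## 4 Application to robust LMI problems

We close with the convergence of the direct relaxation of (2) that was proposed in [9]. Assume that $G$ is nonempty and that (3) holds, as it does for a compact polytope by Theorem 1. Let $L(x,y)$ be polynomial in $x$ and affine in $y$, and let $z_d(x)$ be the column of all monomials of degree at most $d$. Define $t_d$ as the infimum of all $\gamma$ for which there exist $y$ and $Z_0,\dots,Z_m\succeq0$ with

$$\begin{pmatrix}\gamma I&L(x,y)^T\\ L(x,y)&\gamma I\end{pmatrix}=\sum_{j=0}^m g_j(x)\,(z_d(x)\otimes I)^TZ_j\,(z_d(x)\otimes I),\qquad g_0:=1. \tag{8}$$

Comparison of coefficients turns this into a semidefinite program, and $t_d$ is nonincreasing in $d$.

Any solution of (8) satisfies $\|L(x,y)\|\le\gamma$ on $G$, so $t_d\ge t_{\rm opt}$. Conversely, let $\gamma>t_{\rm opt}$. For a suitable $y$ the left-hand side of (8) is then positive definite on $G$, and Theorem 2 shows that (8) is solvable for all large $d$. Hence the upper bounds $t_d$ converge to $t_{\rm opt}$.
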